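\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\Piv}{Piv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

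\title{Hitting Times of Monotone Properties and Their\\ Approximation via Bounded Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedgut conjectured, and Liu and Meng recently proved, that a monotone
property whose threshold is coarse at a given density is close, at that
density, to the property of containing a witness of bounded size. We prove a
theorem of this kind for the whole growth process, with no assumption on the
threshold. Let the elements of a finite set be born at independent uniform
times in $[0,1]$, and let $\tau$ be the first time at which the elements born
so far have a given nontrivial increasing property. For every
$0<\eps\le 1/2$ there is a fixed family of sets, each of size at most
$\exp(O(\eps^{-2}\log(1/\eps)))$, such that the first time $\sigma$ at which
one of them is complete satisfies $\E|\log(\sigma/\tau)|\le\eps$. Size
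$\exp(\Omega(1/\eps))$ is sometimes necessary. For a sequence of properties,
witnesses of bounded size can achieve $\sigma=\tau$ with probability
arbitrarily close to one if and only if the number of pivotal elements at time
$\tau$ is tight. The approximation can be made to preserve all symmetries of
the property if the witnesses are given deterministic release times. It also
extends to almost surely positive and finite hitting times for Poisson
processes on atomless $\sigma$-finite Borel spaces. We give applications to
the random graph process and to graphon processes.
\end{abstract}

\section{Introduction}

Many random structures are best viewed as growing over time. In the random
graph process the edges are born at independent times. In the graphon
processes of \citet{BCCH}, which extend a model of \citet{CF} and were
introduced independently by \citet{VR}, the vertices are born according to a
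Poisson process on a $\sigma$-finite space. A basic question about any such
process is when it first acquires a given increasing property, and what causes
it to do so. This paper gives an answer that is uniform over all increasing
properties.

The simplest properties are the local ones, which ask for some member of a
list of small configurations, called \emph{witnesses}. Containing a triangle
is an example. The hitting time of a local property is the birth time of the
element that completes the first witness. Connectivity and
non-three-colourability look very different, since their minimal certificates
can be arbitrarily large.

The classical theory compares general properties with local ones at a single
density $p$. \citet{Fri} showed that a graph property whose threshold is
coarse at $p$ is close to a local property under the $p$-biased measure, and
he conjectured that symmetry is not needed. Bourgain's appendix to that paper
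and the work of \citet{KLLM} produce small sets that raise the probability of
the property. \citet{Hat} showed that the property is nearly determined by a
small, adaptively chosen set of elements. The conjecture was proved by
\citet{LM}, and \citet{FM} obtained the optimal witness size
$2^{O(K/\eps)}$ for total influence $K$ and error $\eps$.

These theorems do not control the hitting time. Suppose a list of witnesses is
accurate at a small density $p$, and add to it all $h$-element subsets of a
fixed set of about $h/(1.01p)$ elements, where $h$ is a large constant. The
new list is almost as accurate at density $p$. Yet it is very likely to be hit
by time $1.02p$, whatever the property does. Lists found at different
densities can therefore ruin each other when they are combined.

We show that one list suffices for the entire process. \emph{The hitting time
of every nontrivial increasing property agrees, up to a factor whose logarithm
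has expected absolute value at most $\eps$, with the hitting time of a local
property whose witness size depends only on $\eps$}
(Theorem~\ref{thm:main}). The threshold may be sharp, coarse, or any mixture
of the two. Sharp thresholds are no obstacle, because a large but bounded
number of births can serve as an accurate clock.

It is then natural to ask when the two hitting times can be made equal. Call
an element present at the hitting time \emph{pivotal} if deleting it destroys
the property. A local property has boundedly many pivotal elements. We prove
that this is the only obstruction (Theorem~\ref{thm:exact} and
Corollary~\ref{cor:tight}): if the number of pivotal elements is tight, then
with probability as close to one as we wish, the property appears at the very
moment that a witness of bounded size is completed.

The proof uses the operation that makes graphon processes finite, namely
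sampling vertices and discarding the isolated ones \citep{BCCH,BCCV}. We apply
it to an auxiliary random hypergraph, and call what remains the \emph{core} of
the random set. At each of finitely many densities we replace the property by
the solution of an isoperimetric problem with a forcing term. Two facts about
these solutions drive the argument. The first is a regularity theorem: the
core almost always contains an exact certificate for the solution
(Proposition~\ref{prop:reg}). The second is a comparison principle: if the
exponential of the forcing term is a strict supermartingale, then the
solutions at different densities are nested (Proposition~\ref{prop:comp}).
Exact certificates for nested properties remain valid at all later times, so
they can be combined.

Section~\ref{sec:results} contains the definitions and statements, and the
proofs occupy the appendices. Appendix~\ref{app:core} studies the law of a
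random set given its core. Appendix~\ref{app:learn} constructs the functions
from which the forcing terms are built. Appendix~\ref{app:min} proves the
regularity theorem and the comparison principle, and Appendix~\ref{app:main}
deduces the approximation theorems. Appendix~\ref{app:exact} treats exact
equality. Appendix~\ref{app:lower} gives the lower bound and explains how to
return to a single density.

\begin{remark}
The core is a randomized relative of the adaptive sets of \citet{Hat}, and the
idea of enlarging a hypergraph by subsets of its edges also appears there. The
one substantial theorem that we import is the global hypercontractive
inequality of \citet{KLLM}. We do not use the results of \citet{LM} or
\citet{FM}. Theorem~\ref{thm:main} implies Friedgut's conjecture
(Remark~\ref{rem:friedgut}), but with a worse bound than theirs. Smoothing a
set by penalizing its perimeter is familiar from image analysis; see, for
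example, \citet{CE}. Other borrowed techniques are credited where they are
used.
\end{remark}

\section{Definitions and Main Results}
\label{sec:results}

Let $V$ be a set with $n$ elements. A family $\cA\subseteq 2^V$ is
\emph{increasing} if it is closed under taking supersets, and it is
\emph{nontrivial} if $\emptyset\notin\cA$ and $V\in\cA$. The complement of an
increasing family is a \emph{down-set}. Logarithms are natural, and all
implied constants are absolute.

\subsection{Monotone Times}

Let $(U_x)_{x\in V}$ be independent uniform random variables in $[0,1]$, the
\emph{birth times}, and let $X_p=\{x:U_x\le p\}$. We write $\mu_p$ for the law
of $X_p$ and $\E_p$ for expectation under $\mu_p$. The \emph{total influence}
of an increasing family is $I_p(\cA)=p\frac{d}{dp}\mu_p(\cA)$. A set
$S\subseteq V$ is completed at time $\tau_S=\max_{x\in S}U_x$, where
$\tau_\emptyset=0$.

\begin{definition}
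A \emph{monotone time} is an almost surely positive random variable of the
form
\[
\tau=\min_{S\in\cH}\max\{t_S,\tau_S\},
\]
where $\cH\subseteq 2^V$ is a nonempty family of \emph{witnesses} and the
\emph{release times} $t_S\in[0,1]$ are deterministic. It has \emph{rank at
most $w$} if $|S|\le w$ for all $S\in\cH$. It is a \emph{hitting time} if all
release times are zero.
\end{definition}

Thus hitting times are the variables $\min\{p:X_p\in\cA\}$ with $\cA$
nontrivial and increasing. For a general monotone time we have
$\{\tau\le p\}=\{X_p\in\cA_p\}$, where $\cA_p$ is the increasing family
generated by the witnesses with $t_S\le p$. These families grow with $p$. A
\emph{symmetry} of $\tau$ is a permutation of $V$ that preserves every
$\cA_p$.

We compare positive random variables on a common probability space by
\[
\delta(\tau,\sigma)=\E|\log\tau-\log\sigma|.
\]
If $\tau$ and $\sigma$ are monotone times with families $\cA_p$ and $\cB_p$,
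then Fubini's theorem gives
\begin{equation}
\label{eq:fubini}
\delta(\tau,\sigma)=\int_0^1\mu_p(\cA_p\triangle\cB_p)\,\frac{dp}{p}.
\end{equation}

\subsection{Approximation by Bounded Witnesses}

For $0<\eps\le 1/2$ put
\[
w(\eps)=\exp\bigl(C\eps^{-2}\log(1/\eps)\bigr),
\]
where $C$ is a sufficiently large absolute constant.

\begin{theorem}
\label{thm:main}
Let $V$ be finite and let $0<\eps\le1/2$.
\begin{itemize}
\item[(i)] For every monotone time $\tau$ there is a monotone time $\sigma$ of
rank at most $w(\eps)$ such that $\delta(\tau,\sigma)\le\eps$ and every
symmetry of $\tau$ is a symmetry of $\sigma$.
\item[(ii)] For every hitting time $\tau$ there is a hitting time $\sigma$ of
rank at most $w(\eps)$ such that $\delta(\tau,\sigma)\le\eps$.
\end{itemize}
\end{theorem}

The proof is completed in Appendix~\ref{app:main}. Part (ii) follows from part
(i) by simulating the release times with clocks, which may break the symmetry.
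In neither part are the witnesses required to have the original property.

The rank must be exponential in a power of $1/\eps$. The following proposition
shows that this power is at least $1$. We do not know whether the power $2$ in
Theorem~\ref{thm:main} can be lowered to $1$.

\begin{proposition}
\label{prop:lower}
There is a constant $c>0$ such that for every $w\ge2$ some hitting time $\tau$
satisfies $\delta(\tau,\sigma)\ge c/\log w$ for all monotone times $\sigma$ of
rank at most $w$.
\end{proposition}

Taking $V$ to be the edge set of a complete graph in
Theorem~\ref{thm:main}(i) gives a process version of Friedgut's theorem. For a
graph $F$ without isolated vertices, let $\tau_F$ be the time at which the
first copy of $F$ appears. For the empty graph this time is zero.

\begin{corollary}
Let $\tau$ be the hitting time of a nontrivial increasing graph property in
the random graph process on any number of vertices, and let $0<\eps\le1/2$.
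There are graphs $F_1,\dots,F_j$, each with at most $w(\eps)$ edges, and
numbers $t_1,\dots,t_j\in[0,1]$ such that
\[
\delta\Bigl(\tau,\ \min_{i\le j}\max\{t_i,\tau_{F_i}\}\Bigr)\le\eps.
\]
\end{corollary}

The graphs and release times may depend on the number of vertices, but the
bound on the size of the graphs does not.

\begin{remark}
\label{rem:friedgut}
Theorem~\ref{thm:main}(ii) implies Friedgut's conjecture in the following
form. If $p\le1/2$ and $\cA$ is increasing with $I_p(\cA)\le K$, then
$\mu_p(\cA\triangle\cB)\le\eps$ for an increasing family $\cB$ whose minimal
members have size bounded in terms of $K$ and $\eps$. The deduction is given
in Appendix~\ref{app:lower}.
\end{remark}

\subsection{Exact Hitting Times}

Let $\cA$ be nontrivial and increasing, with hitting time $\tau$. For
$X\in\cA$ let
\[
\Piv(X)=\{x\in X:X\setminus\{x\}\notin\cA\},
\]
and let $\Piv(X)=\emptyset$ for $X\notin\cA$. The \emph{pivotal number} of
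$\tau$ is the random variable $\Pi=|\Piv(X_\tau)|$. It is at least $1$ almost
surely, since the element born at time $\tau$ is pivotal.

\begin{theorem}
\label{thm:exact}
Let $\tau$ be a hitting time on a finite set, with pivotal number $\Pi$.
\begin{itemize}
\item[(i)] For all $k\ge1$ and $0<\eps\le1/2$ there is a hitting time $\sigma$
of rank at most $w(\eps^2/(25k))$ such that
$\Pr(\sigma\ne\tau)\le\Pr(\Pi>k)+\eps$.
\item[(ii)] Every hitting time $\sigma$ of rank at most $w$ satisfies
$\Pr(\sigma=\tau)\le\E\min\{1,w/\Pi\}$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:exact}, shows that when $\Pi$ is small, every
monotone time that is close to $\tau$ in the metric $\delta$ is usually equal
to $\tau$. Part (ii) gives $\Pr(\Pi>2w)\le2\Pr(\sigma\ne\tau)$, so we obtain
the following characterization.

\begin{corollary}
\label{cor:tight}
Let $(\tau_j)$ be a sequence of hitting times on arbitrary finite sets. The
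following are equivalent:
\begin{itemize}
\item[(i)] The pivotal numbers of the $\tau_j$ form a tight sequence.
\item[(ii)] For every $\eps>0$ there are $w<\infty$ and hitting times
$\sigma_j$ of rank at most $w$ such that $\Pr(\sigma_j=\tau_j)\ge1-\eps$ for
all $j$.
\end{itemize}
\end{corollary}

A small pivotal number does not mean that $X_\tau$ contains a small member of
$\cA$. For instance, if $\cA$ requires one specified element and at least
$\sqrt n$ elements in total, then all members of $\cA$ are large, while
$\Pi=1$ with probability tending to one.

\subsection{Poisson Processes and Graphon Processes}

Since our bounds do not involve $|V|$, they pass to infinite spaces. Let
$(\Omega,\mu)$ be an atomless $\sigma$-finite Borel measure space with
$\mu(\Omega)>0$. Consider a Poisson process on $\R_+\times\Omega$ with
intensity $dt\times\mu$, and let $\Gamma_t\subseteq\Omega$ be the set of
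points born by time $t$.

\begin{theorem}
\label{thm:poisson}
Let $\cA$ be a measurable increasing family of countable subsets of $\Omega$,
and suppose that $\tau=\inf\{t:\Gamma_t\in\cA\}$ satisfies $0<\tau<\infty$
almost surely. For $0<\eps\le1/2$ there is a measurable family $\cH$ of
subsets of $\Omega$, each with at most $w(\eps)$ points, such that the first
time $\sigma$ at which $\Gamma_t$ contains a member of $\cH$ satisfies
$\delta(\tau,\sigma)\le\eps$.
\end{theorem}

Now let $W\colon\Omega^2\to[0,1]$ be symmetric and integrable. Join any two
points $x,y$ of the process independently with probability $W(x,y)$, and let
$G_t$ be the graph induced on $\Gamma_t$ with its isolated vertices removed.
This is the graphon process of \citet{BCCH}. Each $G_t$ is almost surely
finite. Let $\cP$ be a property of finite graphs that fails for the empty
graph and holds for a graph whenever it holds for an induced subgraph. Put
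$\tau=\inf\{t:G_t\in\cP\}$.

\begin{corollary}
\label{cor:graphon}
Let $0<\eps\le 1/2$.
\begin{itemize}
\item[(i)] Fix $T>0$, and condition on $\Gamma_T$ and the edges between its
points. If $G_T\in\cP$, there is a family of vertex sets of $G_T$, each of
size at most $w(\eps)$, whose first completion time $\sigma$ satisfies
$\delta(\tau,\sigma)\le\eps$ under the conditional law.
\item[(ii)] If $W$ takes values in $\{0,1\}$ and $\tau<\infty$ almost surely,
then the conclusion of Theorem~\ref{thm:poisson} holds for $\tau$, with a
deterministic family $\cH$.
\end{itemize}
\end{corollary}

In both parts the size of the witnesses is independent of $W$ and $\cP$.

\appendix

\section{Random Sets and Their Cores}
\label{app:core}

In this appendix we fix $p\in(0,1)$, put $\lambda=p/(1-p)$, and let $X$ have
law $\mu_p$. We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and
$X-x$. For $F\colon2^V\to\R$ let
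\[
\partial_xF(X)=F(X+x)-F(X-x).
\]
This function does not depend on whether $x\in X$. For any function $G$ with
that property, $p\,\E G=\lambda\,\E[\1_{x\notin X}G]$.

A \emph{positive polynomial} is a function $Q(X)=\sum_{A\subseteq X}c_A$ with
all $c_A\ge0$. Its \emph{degree} is the largest $|A|$ with $c_A>0$, and its
\emph{mass} is
\[
\mass_p(Q)=p\sum_x\E\,\partial_xQ=\sum_A|A|\,c_A\,p^{|A|}.
\]
We say that $Q$ \emph{controls} $F$ if $|\partial_xF|\le\partial_xQ$
everywhere, for all $x$. We call $Q$ \emph{$\gamma$-stable} if
\begin{equation}
\label{eq:stable}
\lambda(1+\lambda)\sum_{y\ne x}\partial_y\partial_xQ\le\gamma\,\partial_xQ
\qquad\text{everywhere, for all }x.
\end{equation}

\begin{lemma}
\label{lem:closure}
Let $\gamma>0$, and let $Q_0$ be a positive polynomial of degree at most
$d\ge1$. There is a $\gamma$-stable positive polynomial $Q$ of degree at most
$d$ that controls $Q_0$ and satisfies
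\[
\mass_p(Q)\le\Bigl(1+\frac{d}{\gamma(1-p)^2}\Bigr)^d\mass_p(Q_0).
\]
\end{lemma}

\begin{proof}
Let $c_A$ be the coefficients of $Q_0$, put
$\beta=d\lambda(1+\lambda)/\gamma$, and define
\[
Q(X)=\sum_Ac_A\prod_{z\in A}(\1_{z\in X}+\beta).
\]
Then $Q-Q_0$ is a positive polynomial. Applying $\partial_y$ to one of the
products in $\partial_xQ$ gives zero if $y\notin A$. Otherwise it removes a
factor that is at least $\beta$. Hence
$\sum_{y\neq x}\partial_y\partial_xQ\le(d/\beta)\partial_xQ$, which is
\eqref{eq:stable}. Finally, $\mass_p(Q)=\sum_A|A|c_Ap(p+\beta)^{|A|-1}$ and
$\beta/p=d/(\gamma(1-p)^2)$.
\end{proof}

Given a positive polynomial $Q$ with coefficients $c_A$, write
\[
q_x=\partial_xQ,\qquad b_x=e^{-q_x}.
\]
Let $H$ be a random hypergraph, independent of $X$, that contains each
nonempty set $A$ independently with probability $1-e^{-c_A}$. The \emph{core}
$J(X)$ is the union of the edges of $H$ that lie inside $X$. It is increasing
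in $X$, and a union bound gives $\E|J(X)|\le\mass_p(Q)$.

For $S\subseteq Z$ we have $\Pr(J(Z)=S)=\Pr(J(S)=S)\,e^{Q(S)-Q(Z)}$. The
conditional law of $X$ given $J(X)=S$ is therefore
\begin{equation}
\label{eq:posterior}
\pi_S(Z)\ \propto\ \lambda^{|Z|}e^{-Q(Z)}\1_{Z\supseteq S}.
\end{equation}
This measure is reversible for the irreducible Markov generator
\[
\cL F(Z)=\sum_{y\notin Z}\lambda b_y(Z)\,\partial_yF(Z)
-\sum_{y\in Z\setminus S}\partial_yF(Z)
\]
on the supersets of $S$. Writing $\pi_S[\,\cdot\,]$ for expectation, the
Dirichlet form is
\[
\cE_S(F,G)=-\pi_S[F\,\cL G]
=\lambda\,\pi_S\Bigl[\sum_{x\notin Z}b_x\,\partial_xF\,\partial_xG\Bigr].
\]
We use the weighted Lipschitz seminorm
\[
\|F\|_S=\max_{Z\supseteq S,\ x\notin Z}\frac{|\partial_xF(Z)|}{1+q_x(Z)}.
\]
The next lemma is an analytic form of path coupling \citep{BD}. The passage to
a spectral gap follows \citet{Chen}, and the covariance bound is Stein's
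method for Glauber dynamics, as used by \citet{BN} and \citet{RR}.

\begin{lemma}
\label{lem:gibbs}
If $Q$ is $\gamma$-stable with $\gamma\le1/4$, then for all $S$, $F$, and $G$,
\begin{align}
\Var_{\pi_S}(F)&\le2\,\cE_S(F,F),\label{eq:poincare}\\
|\Cov_{\pi_S}(F,G)|&\le2\|G\|_S\,\lambda\,
\pi_S\Bigl[\sum_{x\notin Z}(1+q_x)\,b_x\,|\partial_xF|\Bigr].\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
The case $S=V$ is trivial. We first show that $\|F\|_S\le2\|\cL F\|_S$. Put
$M=\|F\|_S$. After changing the sign of $F$ if necessary, choose
$Z\supseteq S$ and $x\notin Z$ with $\partial_xF(Z)=M(1+q_x(Z))$. Direct
subtraction gives
\begin{align*}
\partial_x\cL F(Z)={}&-(1+\lambda b_x(Z))\,\partial_xF(Z)
-\sum_{y\in Z\setminus S}\partial_y\partial_xF(Z)\\
&+\lambda\sum_{y\notin Z+x}b_y(Z+x)\,\partial_y\partial_xF(Z)
+\lambda\sum_{y\notin Z+x}\partial_xb_y(Z)\,\partial_yF(Z).
\end{align*}
By the choice of $(Z,x)$ and the monotonicity of $q_x$, we have
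$\partial_y\partial_xF(Z)\ge0$ for $y\in Z\setminus S$, and
$\partial_y\partial_xF(Z)\le M\partial_yq_x(Z)$ for $y\notin Z+x$. For the
latter $y$ we also have
\[
|\partial_xb_y(Z)\,\partial_yF(Z)|
\le e^{-q_y(Z)}\,\partial_xq_y(Z)\,M(1+q_y(Z))\le M\,\partial_yq_x(Z),
\]
because $(1+q)e^{-q}\le1$. Thus \eqref{eq:stable} yields
\[
\partial_x\cL F(Z)\le-M(1+q_x(Z))+2\gamma Mq_x(Z)\le-\tfrac12M(1+q_x(Z)),
\]
which proves the claim.

Applying the claim to a nonconstant eigenfunction shows that every nonzero
eigenvalue of $-\cL$ is at least $1/2$. This is \eqref{eq:poincare}. For
\eqref{eq:cov}, solve $-\cL G'=G-\pi_S[G]$. Then $\|G'\|_S\le2\|G\|_S$ and
$\Cov_{\pi_S}(F,G)=\cE_S(F,G')$.
\end{proof}

\section{Approximation by Controlled Functions}
\label{app:learn}

Here we show that the probability of lacking a property a short time from now
is, to very high accuracy, controlled by a polynomial of bounded degree and
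mass.

Let $\chi_A^p(X)=\prod_{x\in A}\bigl((\1_{x\in X}-p)/\sqrt{p(1-p)}\bigr)$ be
the standard orthonormal basis of $L^2(\mu_p)$. We write $F^{<d}$ and
$F^{\ge d}$ for the parts of $F$ with $|A|<d$ and $|A|\ge d$, and
$\mathrm T_\rho$ for the operator that multiplies $\chi_A^p$ by $\rho^{|A|}$.
Put $\partial_A=\prod_{x\in A}\partial_x$. Theorem~1.3 of \citet{KLLM} states
that
\begin{equation}
\label{eq:kllm}
\|\mathrm T_{1/5}F\|_4^4\le\|F\|_2^2\,\max_{A\subseteq V}\|\partial_AF\|_2^2,
\end{equation}
where $A=\emptyset$ is included and the norms are taken under $\mu_p$. It is
stated there for $p\le1/2$, and the remaining case follows by replacing $X$
with $V\setminus X$.

\begin{lemma}
\label{lem:cover}
Let $\Psi\colon2^V\to[0,1]$ have mean $\alpha$ under $\mu_p$, and suppose that
$\|\Psi^{\ge d}\|_2^2\le\eta\alpha$, where $d\ge 1$ and $\eta>0$. Put
$\zeta=\eta^3((1-p)/2500)^d$. There is a family $\cH$ of sets of size less
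than $d$ such that
\[
\sum_{A\in\cH}p^{|A|}\le\frac{\alpha}{\zeta}
\qquad\text{and}\qquad
\E_p\bigl[\Psi^2;\ X\text{ contains no member of }\cH\bigr]\le4\eta\alpha.
\]
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Start with $\cH=\emptyset$ and $G=\Psi$. While some
$A$ with $|A|<d$ satisfies $\E_p[G^2\1_{A\subseteq X}]>\zeta p^{|A|}$, add $A$
to $\cH$ and set $G$ to zero on the supersets of $A$. Each step lowers
$\E_pG^2$ by more than $\zeta p^{|A|}$, which gives the first bound.

At the end, $\E_p[G^2\mid X\supseteq A]\le\zeta$ whenever $|A|<d$. Hence
$\E_p[G^2\mid X\cap A=A']\le(1-p)^{-d}\zeta$ for $A'\subseteq A$, and the
triangle inequality gives $\|\partial_AG\|_2^2\le(4/(1-p))^d\zeta$ for
$|A|<d$. Apply \eqref{eq:kllm} to $F=\mathrm T_5G^{<d}$. By Parseval's
identity, $\|\partial_AF\|_2^2\le25^d\|\partial_AG\|_2^2$ for all $A$, and
$\partial_AF=0$ if $|A|\ge d$. We obtain
$\|G^{<d}\|_4^4\le\eta^3\|G\|_2^2$. Since $\|\Psi\|_{4/3}\le\alpha^{3/4}$,
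\[
\|G\|_2^2=\langle G^{<d},\Psi\rangle+\langle G,\Psi^{\ge d}\rangle
\le\|G\|_2^{1/2}(\eta\alpha)^{3/4}+\|G\|_2(\eta\alpha)^{1/2}.
\]
Thus $s=\|G\|_2^2/(\eta\alpha)$ satisfies $s\le s^{1/4}+s^{1/2}$, and so
$s\le4$.
\end{proof}

For $p<p'<1$, the conditional law of $X_{p'}$ given $X_p=X$ is that of
$X\cup Y$, where $Y$ has law $\mu_\theta$ with $\theta=(p'-p)/(1-p)$. Write
$P_{p,p'}F(X)=\E F(X\cup Y)$. One checks coordinate by coordinate that
\begin{equation}
\label{eq:sprinkle}
\partial_xP_{p,p'}F=(1-\theta)P_{p,p'}\partial_xF,
\qquad
P_{p,p'}\chi_A^{p'}=\Bigl(\frac{p(1-p')}{p'(1-p)}\Bigr)^{|A|/2}\chi_A^p.
\end{equation}
If $Q$ is a positive polynomial that controls $F$, then $P_{p,p'}Q$ is a
positive polynomial of no larger degree that controls $P_{p,p'}F$, and
$\mass_p(P_{p,p'}Q)\le\mass_{p'}(Q)$.

\begin{proposition}
\label{prop:learn}
Let $N$ be a sufficiently large integer, and let
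$p'=e^{1/N}p\le e^{-1/N}$. Let $\cA$ be increasing with $I_{p'}(\cA)\le N$,
and put $f=P_{p,p'}\1_{\cA^c}$. There is a function $u\colon2^V\to[0,1]$ with
$\E_p|u-f|\le e^{-5N}$ that is controlled by a positive polynomial $Q$ of
degree at most $11N^2$ with $\mass_p(Q)\le\exp(O(N^2\log N))$.
\end{proposition}

\begin{proof}
Put $d=11N^2$ and $\eta=e^{-11N}$. For $x\in V$ let
$\Psi_x=P_{p,p'}\partial_x\1_\cA$, and let $\alpha_x$ be its mean under
$\mu_p$. Then $p\sum_x\alpha_x\le I_{p'}(\cA)\le N$. By \eqref{eq:sprinkle},
\[
|\partial_xf|\le\Psi_x,\qquad
\|\Psi_x^{\ge d}\|_2^2\le(p/p')^d\alpha_x=\eta\alpha_x.
\]
Apply Lemma~\ref{lem:cover} to $\Psi_x$ on the ground set $V-x$, obtaining a
family $\cH_x$, and define
\[
Q_0(X)=11N\sum_x\sum_{A\in\cH_x}\1_{A+x\subseteq X}.
\]
This polynomial has degree at most $d$ and mass at most $11N^2d/\zeta$. Let
$Q$ be given by Lemma~\ref{lem:closure} with $\gamma=1/4$. Since
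$1-p\ge1/(2N)$, its mass is at most $\exp(O(N^2\log N))$.

If $X$ contains a member of $\cH_x$, then $b_x(X)\le\eta$. Hence
$\E_p[b_x\Psi_x^2]\le5\eta\alpha_x$. Averaging \eqref{eq:poincare} over the
core $J=J(X)$ gives
\[
\E\bigl(f(X)-\pi_J[f]\bigr)^2
\le2p\sum_x\E_p[b_x(\partial_xf)^2]\le10\eta N\le e^{-10N}.
\]
Let $u(X)$ be the average of $\pi_{J(X)}[f]$ over the hypergraph $H$. Then
$\E_p|u-f|\le e^{-5N}$ by Jensen's inequality, and
$|\partial_xu(X)|\le\Pr(J(X+x)\ne J(X-x))\le q_x(X)$ for each fixed $X$.
\end{proof}

\section{Isoperimetric Minimizers}
\label{app:min}

Define
\[
\ell_p(X)=\frac{np-|X|}{1-p}.
\]
For every $F$ we have $\E_p[\ell_pF]=-p\sum_x\E_p\partial_xF$. In particular,
$\E_p[\ell_p\1_D]=I_p(D^c)\ge0$ for every down-set $D$.

\begin{definition}
Let $\kappa\colon2^V\to\R$. A \emph{$(p,\kappa)$-minimizer} is a down-set $D$,
possibly empty, that minimizes
\[
\E_p[(\ell_p-\kappa)\1_D]=I_p(D^c)-\E_p[\kappa\1_D]
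\]
among all down-sets. We call $\kappa$ the \emph{forcing term}.
\end{definition}

The values of this functional at $D\cup D'$ and $D\cap D'$ have the same sum
as its values at $D$ and $D'$. Hence the union of all minimizers is a
minimizer. The forcing term need not be monotone.

\subsection{Regularity}

We first replace the monotonicity constraint by a penalty. The proof is a
weighted version of the sorting argument from monotonicity testing
\citep{GGLRS}, combined with an observation of \citet{CT}.

\begin{lemma}
\label{lem:penalty}
Let $|\kappa|\le\Lambda$ and $M=2\Lambda+2$. If $D$ is a
$(p,\kappa)$-minimizer, then $\1_D$ minimizes
\[
\cF(u)=\E_p[(\ell_p-\kappa)u]+Mp\sum_x\E_p(\partial_xu)^+
\]
among all functions $u\colon2^V\to[0,1]$.
\end{lemma}

\begin{proof}
We have
\[
\cF(u)=p\sum_x\E_p\bigl[(\partial_xu)^-+(M-1)(\partial_xu)^+\bigr]
-\E_p[\kappa u].
\]
Let $u$ minimize $\cF$, and fix $y\in V$. For a pair of real numbers
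$a=(a_0,a_1)$ put $\bar a=(1-p)a_0+pa_1$ and
\[
\Theta(a)=(\max\{a_0,\bar a\},\min\{a_1,\bar a\}).
\]
The map $\Theta$ preserves the coordinatewise order and the weighted mean.
Since $(\Theta(a)-\Theta(a'))^+\le\Theta(a\vee a')-\Theta(a')$, the weighted
mean of $(\Theta(a)-\Theta(a'))^+$ is at most that of $(a-a')^+$.

Obtain $u'$ by applying $\Theta$ to every pair $(u(X-y),u(X+y))$. By the
previous paragraph, neither $\E_p(\partial_xu)^+$ nor $\E_p(\partial_xu)^-$
increases for $x\ne y$. Moreover $\partial_yu'=-(\partial_yu)^-$ and
$\E_p|u'-u|=2p(1-p)\E_p(\partial_yu)^+$. Therefore
\[
\cF(u')\le\cF(u)-(M-1-2\Lambda)\,p\,\E_p(\partial_yu)^+.
\]
So $u$ is decreasing, and hence a convex combination of indicators of
down-sets. On decreasing functions $\cF$ is linear, and the lemma follows.
\end{proof}

\begin{proposition}
\label{prop:reg}
Let $|\kappa|\le\Lambda$, and suppose that $\kappa$ is controlled by a
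positive polynomial $Q_0$ of degree at most $d\ge1$. For $r\ge2$ put
\[
\gamma=\frac1{8r(\Lambda+2)},\qquad
\Xi=\frac1\gamma\Bigl(1+\frac{d}{\gamma(1-p)^2}\Bigr)^d\mass_p(Q_0).
\]
Let $D$ be a $(p,\kappa)$-minimizer, let $w>0$, and let $\cB\subseteq D^c$ be
the increasing family generated by the members of $D^c$ of size at most $w$.
Then
\[
\mu_p(D^c\setminus\cB)\le\Xi\Bigl(\frac1w+\frac{44e^{-r}}{1-p}\Bigr).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:closure} to $Q_0/\gamma$. We obtain a $\gamma$-stable $Q$
of mass at most $\Xi$ with $|\partial_x\kappa|\le\gamma q_x$. Let $J=J(X)$ be
the associated core. Since $\Pr(|J|>w)\le\Xi/w$, it suffices to prove
\begin{equation}
\label{eq:goal}
\Pr(J\in D,\ X\notin D)\le\frac{44e^{-r}\Xi}{1-p}.
\end{equation}

\emph{Step 1: conditional laws.} Put $\phi(S)=\pi_S(D)$, which is positive if
and only if $S\in D$. For $S\in D$ let $\nu_S=\pi_S(\,\cdot\mid D)$, write
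$\Delta_SG=\nu_S[G]-\pi_S[G]$, and define
\[
B_S=\lambda\,\nu_S\Bigl[\sum_{x:\,Z+x\notin D}b_x\Bigr],\qquad
B'_S=\lambda\,\nu_S\Bigl[\sum_{x:\,Z+x\notin D}(1+q_x)b_x\Bigr].
\]
Let $B=\E[B_J;\,J\in D]$ and $B'=\E[B'_J;\,J\in D]$. Taking $F=\1_D$ in
\eqref{eq:cov} and dividing by $\phi(S)$ gives
\begin{equation}
\label{eq:stein}
|\Delta_SG|\le2\|G\|_S\,B'_S.
\end{equation}
We also record the following fact. For $x\notin S$, the conditional
probability that $x\in Z$ given $Z-x$ is
\begin{equation}
\label{eq:onesite}
\text{equal to }\frac{\lambda b_x}{1+\lambda b_x}\text{ under }\pi_S,
\qquad\text{and at most }\frac{\lambda b_x}{1+\lambda b_x}\text{ under }\nu_S.
\end{equation}
Indeed, conditioning on a down-set either leaves this probability unchanged or
makes it zero.

Let $T_x(Z)$ be the union of the edges of $H$ that contain $x$ and lie inside
$Z+x$. Its law does not depend on whether $x\in Z$, and it is empty with
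probability $b_x(Z)$. For any families $\cT_x\subseteq2^V$, the function
\begin{equation}
\label{eq:test}
G(Z)=\sum_{x\notin S}\frac{\lambda\,\Pr(T_x(Z)\in\cT_x)}{1+\lambda b_x(Z)}
\end{equation}
satisfies $\|G\|_S\le\gamma$. To see this, add an element $y$ to $Z$. The term
$x=y$ does not change. For $x\ne y$, the probability in the numerator changes
by at most $\partial_yq_x$, and $1/(1+\lambda b_x)$ changes by at most
$\lambda\partial_yq_x$. So
$|\partial_yG|\le\lambda(1+\lambda)\sum_{x\ne y}\partial_xq_y\le\gamma q_y$.

\emph{Step 2: a competitor.} Write $\E_H$ for the average over $H$ alone, and
define
\[
v(X)=\E_H\Bigl[1-\frac{\1_D(X)}{\phi(J(X))};\ J(X)\in D\Bigr].
\]
Then $\E_p[Fv]=-\E[\Delta_JF;\,J\in D]$ for every $F$. On $D$ we have
$v=1-\E_H[1/\phi(J)]\le0$. Off $D$ we have $v(X)=\Pr(J(X)\in D)$, which is
nonnegative and decreasing in $X$. So for small $s>0$ the function $\1_D+sv$
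takes values in $[0,1]$, and $\partial_x(\1_D+sv)(X)$ can be positive only if
$X+x\in D$. Lemma~\ref{lem:penalty} now gives
\begin{equation}
\label{eq:variation}
\E[\Delta_J\ell_p;\,J\in D]\le\E[\Delta_J\kappa;\,J\in D]+M\mathcal R,
\end{equation}
where
\[
\mathcal R=\lambda\sum_x\E_p\bigl[(\partial_xv)^+;\ x\notin X,\ X+x\in D\bigr].
\]
By \eqref{eq:stein}, the first term on the right of \eqref{eq:variation} is at
most $2\gamma B'$.

\emph{Step 3: the gain in perimeter.} Fix $S\in D$. For $F(Z)=|Z|$ we have
\[
\cL F=\ell_p+|S|-R,\qquad\text{where }R(Z)=\lambda\sum_{x\notin Z}(1-b_x(Z)).
\]
Also $\pi_S[\cL F]=0$ and $\nu_S[\cL F]=-\cE_S(\1_D,F)/\phi(S)=B_S$. Hence
$\Delta_S\ell_p=B_S+\Delta_SR$. By \eqref{eq:onesite},
$\Delta_SR\ge\Delta_SG$, where $G$ is the function \eqref{eq:test} in which
each $\cT_x$ consists of all nonempty sets. By \eqref{eq:stein}, the left side
of \eqref{eq:variation} is therefore at least $B-2\gamma B'$.

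\emph{Step 4: the penalty.} For $x\notin X$ we have $J(X+x)=J(X)\cup T_x(X)$,
and the two sets on the right are independent given $X$. By Jensen's
inequality, $\mathcal R\le\E[\mathcal R_J;\,J\in D]$, where
\[
\mathcal R_S=\sum_{x\notin S}\ \sum_{\substack{T\ni x\\ S\cup T\in D}}
\lambda\,\pi_S\bigl[k_x(Z,T);\ x\notin Z,\ Z+x\in D\bigr]
\Bigl(\frac1{\phi(S)}-\frac1{\phi(S\cup T)}\Bigr)^+
\]
and $k_x(Z,T)=\Pr(T_x(Z)=T)$. As in the derivation of \eqref{eq:posterior},
\[
k_x(Z,T)=\omega_x(T)\,b_x(Z)\,\1_{T\subseteq Z+x}
\]
for a constant $\omega_x(T)\ge0$. Since $\pi_S(Z+x)=\lambda b_x(Z)\pi_S(Z)$
for $x\notin Z$, the factor in front of the positive part equals
$\omega_x(T)\,\pi_S(Z\supseteq T,\,Z\in D)$. Moreover
$\pi_{S\cup T}=\pi_S(\,\cdot\mid Z\supseteq T)$. The term indexed by $(x,T)$
is therefore
\[
\omega_x(T)\bigl(\nu_S(Z\supseteq T)-\pi_S(Z\supseteq T)\bigr)^+
\le\Bigl(\Delta_S\,\frac{\lambda k_x(\cdot,T)}{1+\lambda b_x}\Bigr)^+,
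\]
where the inequality is \eqref{eq:onesite}. Let $\cT_x$ consist of the sets
$T\ni x$ for which the right side is positive. Then
$\mathcal R_S\le\Delta_SG$ with $G$ as in \eqref{eq:test}. By
\eqref{eq:stein}, $\mathcal R\le2\gamma B'$.

\emph{Step 5: conclusion.} Substituting these estimates into
\eqref{eq:variation} gives
\[
B\le2\gamma(M+2)B'=\frac{B'}{2r}.
\]
For $q\ge0$ we have $(1+q)e^{-q}\le re^{-q}+2e^{1-r}q$, as one sees by
distinguishing whether $1+q\le r$. Put $\Sigma=\lambda\sum_xq_x$. Then
$\|\Sigma\|_S\le\gamma$ by \eqref{eq:stable}, and $\E_p\Sigma\le\Xi/(1-p)$.
Using \eqref{eq:stein} once more,
\[
B'\le rB+2e^{1-r}\,\E[\nu_J[\Sigma];\,J\in D]
\le\frac{B'}2+2e^{1-r}\Bigl(\frac{\Xi}{1-p}+2\gamma B'\Bigr).
\]
Since $\gamma\le1/32$, it follows that $B'\le8e^{1-r}\Xi/(1-p)$. Finally,
$1-\phi(S)=\Delta_S\1_D\le2B'_S$ by \eqref{eq:stein}. The left side of
\eqref{eq:goal} equals $\E[1-\phi(J);\,J\in D]$, so it is at most $2B'$. This
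proves \eqref{eq:goal}, because $16e<44$.
\end{proof}

\subsection{Comparison Between Densities}

\begin{proposition}
\label{prop:comp}
Let $0<p<p'<1$, let $D'$ be a $(p',\kappa')$-minimizer, and put
$\bar\kappa=\log P_{p,p'}e^{\kappa'}$.
\begin{itemize}
\item[(i)] For every increasing family $\mathcal U$ we have
$\E_p[(\ell_p-\bar\kappa)\1_{D'\cap\,\mathcal U}]\le0$.
\item[(ii)] If $\kappa>\bar\kappa$ everywhere, then every
$(p,\kappa)$-minimizer $D$ contains $D'$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $X=X_p$, $X'=X_{p'}$, and $\theta=(p'-p)/(1-p)$. The function
$\phi=P_{p,p'}\1_{D'}$ is decreasing, and it is positive on $D'$. Fix
$X\in D'$, and let $\nu$ be the law of $X'$ conditioned on $X$ and on
$X'\in D'$. Let $\alpha$ be the expected number under $\nu$ of elements $y$
with $X'+y\notin D'$.

Under $\nu$, given the other coordinates, an element $y\notin X$ is present
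with probability $\theta$ if $X'+y\in D'$, and with probability zero
otherwise. This has two consequences. First,
$\nu[\,|X'|\,]=|X|+\theta(n-|X|)-\theta\alpha$, and therefore
\[
\nu[\ell_{p'}]=\ell_p(X)+\frac{\theta\alpha}{1-p'}.
\]
Second, we can bound $\log(1/\phi(X))$, which is the relative entropy of $\nu$
with respect to the law of $X'$ given $X$. The latter is a product measure. By
the chain rule and convexity, the relative entropy is at most the sum of the
expected relative entropies of the single coordinates given all the others.
Thus
\[
\log\frac1{\phi(X)}\le\alpha\log\frac1{1-\theta}
\le\frac{\theta\alpha}{1-\theta}\le\frac{\theta\alpha}{1-p'}.
\]
Jensen's inequality gives $\nu[\kappa']\le\bar\kappa(X)+\log(1/\phi(X))$.
Altogether,
\begin{equation}
\label{eq:lift}
\E[(\ell_{p'}-\kappa')(X')\mid X,\ X'\in D']\ge(\ell_p-\bar\kappa)(X)
\qquad\text{for }X\in D'.
\end{equation}

The function $h=\1_{\mathcal U}/\phi$ is nonnegative and increasing on $D'$.
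So is $g(X')=\E[h(X)\mid X']$, because $X$ is an independent thinning of $X'$.
For each $s>0$, removing $\{g>s\}$ from $D'$ leaves a down-set. Minimality
then gives $\E_{p'}[\ell_{p'}-\kappa';\,D'\cap\{g>s\}]\le0$. Integrating over
$s$ and applying \eqref{eq:lift}, we obtain
\[
0\ge\E\bigl[(\ell_{p'}-\kappa')(X')\,h(X);\ X'\in D'\bigr]
\ge\E_p[(\ell_p-\bar\kappa)\1_{D'\cap\,\mathcal U}].
\]
This proves (i).

For (ii), take $\mathcal U=D^c$. If $D'\setminus D$ were nonempty, then (i)
would give $\E_p[(\ell_p-\kappa)\1_{D'\setminus D}]<0$. The down-set
$D\cup D'$ would then have a smaller value than $D$, a contradiction.
\end{proof}

\section{Approximation of Monotone Times}
\label{app:main}

We now prove Theorems~\ref{thm:main} and~\ref{thm:poisson}. We begin with the
tail bounds that follow from the argument of \citet{BT}. For a monotone time
put $F(t)=\Pr(X_t\in\cA_t)$ for $t\le1$. In the setting of
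Theorem~\ref{thm:poisson} put $F(t)=\Pr(\Gamma_t\in\cA)$.

\begin{lemma}
\label{lem:tails}
In either setting, if $m$ is a median of $\tau$, then $F(t)\le2t/m$ and
$1-F(t)\le m/t$. Consequently, for $N\ge1$,
\[
\E\log^+\frac{m}{N\tau}\le\frac2N,\qquad\E\log^+\frac{\tau}{Nm}\le\frac1N.
\]
\end{lemma}

\begin{proof}
The state at time $jt$ stochastically contains the union of $j$ independent
copies of the state at time $t$. Hence $1-F(jt)\le(1-F(t))^j$. If $t\le m/2$,
take the largest $j$ with $jt<m$. Then $j\ge m/(2t)$ and $F(jt)\le1/2$, so
$F(t)\le(\log2)/j\le2t/m$. If $t>m$, take the largest $j$ with $jm<t$. Then
$F(t/j)\ge1/2$, so $1-F(t)\le2^{-j}\le1/(j+1)\le m/t$. In the other ranges the
bounds are trivial. Integrating against $dt/t$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $N$ be a sufficiently large integer. We construct $\sigma$ of rank at most
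$\exp(O(N^2\log N))$ with $\delta(\tau,\sigma)\le16/N$.

\emph{The grid.} Away from the finitely many release times,
$pF'(p)=I_p(\cA_p)$. So $\int_0^1I_p(\cA_p)\,dp/p\le1$. By averaging, there is
a $\xi\in[0,1]$ such that the sum of $I_p(\cA_p)$ over the points
$p=e^{(j+\xi)/N}<1$, $j\in\mathbb Z$, is at most $N$. Let $m$ be a median of
$\tau$, and let $p_0<\dots<p_L$ be those points that lie in
$[m/N,\min\{Nm,e^{-1/N}\}]$. Then $1\le L\le2N\log N$. Write $\cA_k=\cA_{p_k}$
and $I_k=I_{p_k}(\cA_k)$, so that $\sum_kI_k\le N$. If $\tau^*$ is the point
of $[p_0,p_L]$ nearest to $\tau$, then Lemma~\ref{lem:tails} gives
\begin{equation}
\label{eq:clamp}
\delta(\tau,\tau^*)\le5/N.
\end{equation}

\emph{The forcing terms.} For $0\le k<L$ let
$f_k=P_{p_k,p_{k+1}}\1_{\cA_{k+1}^c}$, and let $u_k$ and $Q_k$ be given by
Proposition~\ref{prop:learn}. By averaging both over the symmetry group of
$\tau$, we may assume that they are invariant. With $P_{p,p}$ the identity,
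define
\[
\Phi_k=\sum_{j=k}^{L-1}\bigl(e^{-2N}+e^{2N}P_{p_k,p_j}u_j\bigr),
\qquad\kappa_k=\log\Phi_k.
\]
Then $|\kappa_k|\le3N$. Since $\Phi_k\ge e^{-2N}$, the function $\kappa_k$ is
controlled by $e^{4N}\sum_{j\ge k}P_{p_k,p_j}Q_j$. This polynomial has degree
at most $11N^2$, and its mass at $p_k$ is at most $\exp(O(N^2\log N))$.

Let $D_k$ be the largest $(p_k,\kappa_k)$-minimizer. It is invariant under the
symmetries of $\tau$. Since $\Phi_k>P_{p_k,p_{k+1}}\Phi_{k+1}$,
Proposition~\ref{prop:comp}(ii) gives
\begin{equation}
\label{eq:nested}
D_0\supseteq D_1\supseteq\dots\supseteq D_{L-1}.
\end{equation}

\emph{Accuracy.} Let $\mathcal N_k$ be the union of
$\cA_k\cap\{\kappa_k>-N\}$ and $\cA_k^c\cap\{\kappa_k<N\}$. If
$X_{p_k}\in\cA_k$, then $f_j(X_{p_j})=0$ for all $j\ge k$. Therefore
\[
\E_{p_k}[\Phi_k;\,\cA_k]\le L(e^{-2N}+e^{-3N}),
\]
and by Markov's inequality the first part of $\mathcal N_k$ has measure at
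most $2Le^{-N}$.

On the second part we have $u_k<e^{-N}$, so either $f_k\le1/2$ or
$|u_k-f_k|\ge1/4$. Put
\[
s_k=\Pr(p_k<\tau\le p_{k+1})=\E_{p_k}[1-f_k;\,\cA_k^c].
\]
The second part then has measure at most $2s_k+4e^{-5N}$. Thus
$\mu_{p_k}(\mathcal N_k)\le2s_k+N^{-3}$.

Comparing $D_k$ with the down-set $\cA_k^c$ gives
$\E_{p_k}[\kappa_k(\1_{\cA_k^c}-\1_{D_k})]\le I_k$. On $D_k\triangle\cA_k^c$
the integrand is at least $N$ outside $\mathcal N_k$, and at least $-3N$
inside it. Hence
\begin{equation}
\label{eq:accuracy}
\mu_{p_k}(D_k\triangle\cA_k^c)\le\frac{I_k}N+4\mu_{p_k}(\mathcal N_k)
\le\frac{I_k}N+8s_k+4N^{-3}.
\end{equation}

\emph{The witnesses.} Apply Proposition~\ref{prop:reg} with $\Lambda=3N$,
$d=11N^2$, and $r=N^3$. Since $1-p_k\ge1/(2N)$, we have
$\Xi\le\exp(O(N^2\log N))$. So for some $w\le\exp(O(N^2\log N))$, independent
of $k$, the family $\cB_k$ generated by the members of $D_k^c$ of size at most
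$w$ satisfies $\mu_{p_k}(D_k^c\setminus\cB_k)\le N^{-3}$. Together with
\eqref{eq:accuracy}, this gives
\begin{equation}
\label{eq:ten}
\sum_{k<L}\mu_{p_k}(\cA_k\triangle\cB_k)\le1+8+5LN^{-3}\le10.
\end{equation}

Put $D_L=\emptyset$. Let $\sigma$ be the monotone time whose witnesses are all
the sets $S$ with $|S|\le w$, with release times
$t_S=\min\{p_k:S\notin D_k\}$. It has the required symmetries, and it takes
values in $[p_0,p_L]$. By \eqref{eq:nested},
\[
\{\sigma\le p_k\}=\{X_{p_k}\in\cB_k\}\qquad\text{for }k<L.
\]
The number of $k<L$ for which exactly one of $\sigma\le p_k$ and $\tau\le p_k$
holds is at least $N|\log(\sigma/\tau^*)|-1$. By \eqref{eq:ten}, its
expectation is at most $10$. So $\delta(\sigma,\tau^*)\le11/N$, and
\eqref{eq:clamp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:poisson}]
Let $N$ be large. It suffices to achieve distance $O(1/N)$ with witnesses of
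size at most $\exp(O(N^2\log N))$.

\emph{Step 1: approximation with release times.} In the finite setting, part
(i) provides a monotone time $\hat\sigma$ of the required rank with
$\delta(\tau,\hat\sigma)=O(1/N)$. We now obtain its Poisson analogue.

By the isomorphism theorem for atomless $\sigma$-finite Borel spaces
\citep[Appendix~A]{BCCH} and a rescaling of time, we may assume that $\Omega$
is $[0,1)$ or $\R_+$, with Lebesgue measure. Let $V_j$ be the set of dyadic
intervals of length $2^{-j}$ in $\Omega\cap[0,j)$, which we call cells. Let
$O_j(t)\subseteq V_j$ be the set of cells that meet $\Gamma_t$, and put
\[
g_{j,t}(O)=\Pr(\Gamma_t\in\cA\mid O_j(t)=O).
\]
This function is increasing in $O$. It is also increasing in $t$, because a
Poisson variable conditioned to be positive is stochastically increasing in
its parameter. Let $\tau_j=\inf\{t:g_{j,t}(O_j(t))>1/2\}$. Then
\[
\delta(\tau,\tau_j)=\int_0^\infty
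\E\min\bigl\{g_{j,t}(O_j(t)),\,1-g_{j,t}(O_j(t))\bigr\}\,\frac{dt}t.
\]
For each $t$, the $\sigma$-algebras generated by $O_j(t)$ increase to the one
generated by $\Gamma_t$. So the integrand tends to zero by martingale
convergence. It is at most $\min\{F(t),1-F(t)\}$, which is integrable against
$dt/t$ by Lemma~\ref{lem:tails}. Hence $\delta(\tau,\tau_j)\to0$.

Let $m$ be a median of $\tau$, and fix $j$ with $\delta(\tau,\tau_j)\le1/N$
and $2^j\ge Nm$. Under the time change $\psi(t)=1-\exp(-2^{-j}t)$, the cells
become occupied at independent uniform times, and $\psi(\tau_j)$ is a monotone
time on $V_j$. Approximate it to within $1/N$ by a time $\sigma'$ as in part
(i), and put $\hat\sigma=\min\{\psi^{-1}(\sigma'),Nm\}$. For $t\le Nm$ we have
$t\psi'(t)/\psi(t)\ge1/2$, and so
$\delta(\hat\sigma,\min\{\tau_j,Nm\})\le2/N$. Lemma~\ref{lem:tails} now gives
$\delta(\tau,\hat\sigma)=O(1/N)$. The time $\hat\sigma$ is a minimum of
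finitely many terms. Each of them waits for a release time and for at most
$\exp(O(N^2\log N))$ specified cells to be occupied.

\emph{Step 2: clocks.} From now on we treat both settings together, with
$n=\mu(\Omega)$ in the Poisson case. Let $h\ge2$ be an integer, and let $t$
satisfy $nt\ge h$, with $t\le1$ in the finite case. Choose a set of
$\lceil h/t\rceil$ elements, or a set of measure $h/t$, and let $\rho_{h,t}$
be the time of the $h$th birth in it. This is a hitting time with witnesses of
size $h$, and
\begin{equation}
\label{eq:clock}
\delta(\rho_{h,t},t)\le3/\sqrt h.
\end{equation}
Indeed, in the finite case $-\log\rho_{h,t}$ is a sum of independent
exponential variables with means $1/i$ for $h\le i\le\lceil h/t\rceil$. In the
Poisson case $h\rho_{h,t}/t$ is a gamma variable with shape $h$. In both cases
$\log\rho_{h,t}$ has mean within $2/h$ of $\log t$, and variance at most
$2/h$.

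\emph{Step 3: removing the release times.} Let $m$ be a median of $\tau$, and
put $a=m/N$ and $b=Nm$. In the finite case replace $b$ by $\min\{b,1\}$.

Suppose first that $na\ge N^8$. Raise all release times of $\hat\sigma$ to at
least $a$, add the empty witness with release time $b$, and discard the terms
released after $b$. This replaces $\hat\sigma$ by the nearest point of
$[a,b]$. By Lemma~\ref{lem:tails}, its distance from $\tau$ increases by at
most $3/N$. Next round each release time up to the form $be^{-i/N}$ with $i$
an integer, at a cost of $1/N$. At most $N^2$ distinct release times remain.
Replace each such time $t$ by $\rho_{N^8,t}$. This changes $\log\hat\sigma$ by
at most $\sum_t|\log(\rho_{N^8,t}/t)|$, whose expectation is at most $3/N^2$
by \eqref{eq:clock}. The result is a hitting time, and the witnesses have
grown by at most $N^8$ elements.

Suppose instead that $na<N^8$. Then $nb<h$, where $h=N^{10}$. If we are in the
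finite case and $n\le h$, then $\tau$ itself has rank at most $h$. Otherwise
let $\rho=\rho_{h,h/n}$, the time of the $h$th birth overall. Then
$\sigma=\min\{\tau,\rho\}$ is a hitting time whose witnesses are the members
of $\cA$ of size less than $h$ and all sets of size $h$. Since $h/n>b$,
\[
\delta(\tau,\sigma)\le\E\log^+(\tau/b)+3/\sqrt h\le2/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphon}]
Under the conditioning in (i), the birth times of the vertices of $G_T$ are
independent and uniform in $[0,T]$. Let $\cA$ consist of the vertex sets whose
induced subgraph has $\cP$ after its isolated vertices are removed. This
family is nontrivial and increasing, so Theorem~\ref{thm:main}(ii) applies to
$\tau/T$. In (ii) the graph is a function of $\Gamma_t$. Let $\cA$ consist of
the configurations having a finite subset that satisfies the same condition.
We have $\tau>0$ almost surely, because $G_t$ is empty for all sufficiently
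small $t$. So Theorem~\ref{thm:poisson} applies.
\end{proof}

\section{Exact Hitting Times}
\label{app:exact}

Let $\tau$ be the hitting time of $\cA$, and let $x_\tau$ be the element born
at time $\tau$. Write $\lambda(p)=p/(1-p)$. Conditioning on the birth time of
$x$ shows that, for every function $G$,
\begin{equation}
\label{eq:palm}
\E\,G(\tau,X_\tau,x_\tau)
=\int_0^1\E_p\Bigl[\sum_{x\in\Piv(X)}G(p,X,x)\Bigr]\frac{dp}p
\end{equation}
whenever $G$ is nonnegative and measurable. Theorem~\ref{thm:exact}(i) follows
from the next lemma and Theorem~\ref{thm:main}(ii), applied with accuracy
$\eps^2/(25k)$.

\begin{lemma}
For every monotone time $\sigma$ and every $k\ge1$,
\[
\Pr(\sigma\ne\tau,\ \Pi\le k)\le5\sqrt{k\,\delta(\tau,\sigma)}.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta(\tau,\sigma)$. We may assume that $0<k\delta\le1$. Let
$\cB_p$ be the families of $\sigma$. If $\sigma>\tau$, then
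$X_\tau\in\cA\setminus\cB_\tau$. So \eqref{eq:palm} and \eqref{eq:fubini} give
\begin{equation}
\label{eq:late}
\Pr(\sigma>\tau,\ \Pi\le k)\le k\delta.
\end{equation}

For $Z\notin\cA$ let $\xi(Z)$ be the number of $y$ with $Z+y\in\cA$, and put
$\xi_\tau=\xi(X_\tau-x_\tau)$. If $\sigma<\tau$, then
$X_\tau-x_\tau\in\cB_\tau\setminus\cA$. Substituting $Z=X-x$ in
\eqref{eq:palm}, we find for any $s>0$ that
\begin{equation}
\label{eq:early}
\Pr(\sigma<\tau,\ \lambda(\tau)\xi_\tau\le2s)
\le\int_0^1\E_p\bigl[\lambda(p)\xi\,\1_{\lambda(p)\xi\le2s};\
\cB_p\setminus\cA\bigr]\frac{dp}p\le2s\delta.
\end{equation}

It remains to show that $\lambda(\tau)\xi_\tau$ is rarely large when
$\Pi\le k$. Call an element $x$ \emph{lost} if, at some birth after time
$\tau$, it ceases to be pivotal, and just before that birth there were at most
$k$ pivotal elements. After time $\tau$ the set $\Piv(X_p)$ can only shrink,
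so at most $k$ elements are lost.

If $x\in\Piv(X)$, there are $\xi(X-x)-1$ elements outside $X$ whose birth
would make $x$ cease to be pivotal. At time $p$, each of them is born at rate
$1/(1-p)$. By \eqref{eq:palm}, the expected number of lost elements is
therefore
\[
\int_0^1\E_p\Bigl[\1_{|\Piv(X)|\le k}\sum_{x\in\Piv(X)}(\xi(X-x)-1)\Bigr]
\frac{dp}{1-p}
=\E\bigl[\lambda(\tau)(\xi_\tau-1);\ \Pi\le k\bigr].
\]
Markov's inequality gives
$\Pr(\Pi\le k,\ \lambda(\tau)(\xi_\tau-1)>s)\le k/s$. Another application of
\eqref{eq:palm} gives
\[
\Pr(\Pi\le k,\ \lambda(\tau)>s)\le k\int_{s/(1+s)}^1\frac{dp}p\le\frac ks.
\]
Hence $\Pr(\Pi\le k,\ \lambda(\tau)\xi_\tau>2s)\le2k/s$. Add \eqref{eq:late}
and \eqref{eq:early}, and take $s=\sqrt{k/\delta}$. The total is
$k\delta+4\sqrt{k\delta}\le5\sqrt{k\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
By \eqref{eq:palm}, the element $x_\tau$ is uniform on $\Piv(X_\tau)$ given
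$X_\tau$. If $X_\tau$ contains no witness of $\sigma$, then $\sigma\ne\tau$.
Otherwise choose such a witness as a function of $X_\tau$. The event
$\sigma=\tau$ forces $x_\tau$ to lie in this witness, and that has conditional
probability at most $\min\{1,w/\Pi\}$.
\end{proof}

\section{The Lower Bound and Single Densities}
\label{app:lower}

The lower bound uses the dual of the tribes function of \citet{BL}. Functions
of this type are the standard examples requiring large witnesses at one
density; see \citet{OW}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose an integer $j=O(\log w)$ that exceeds a large absolute constant and
satisfies $2^j\ge2w$. Split $V$ into $2^j$ blocks of size $j$, and let $\cA$
consist of the sets that meet every block. Let $p\in[1/2-1/j,1/2]$. Under
$\mu_p$, the number of empty blocks is binomial with mean between $1$ and
$e^2$. So it takes each of the values $0$ and $1$ with probability at least an
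absolute constant $c_0>0$.

Let $\cB$ be generated by sets of size at most $w$. Sample $X$ from
$\mu_p(\,\cdot\mid\cA)$, and obtain $X'$ by emptying a uniformly random block.
Then $X'$ has the law $\mu_p$ conditioned on exactly one block being empty. A
witness meets at most half of the blocks, so
$\Pr(X'\in\cB)\ge\frac12\Pr(X\in\cB)$. Therefore
\[
\mu_p(\cA\triangle\cB)\ge c_0\bigl(\Pr(X\notin\cB)+\Pr(X'\in\cB)\bigr)\ge c_0/2.
\]
By \eqref{eq:fubini}, every monotone time of rank at most $w$ is at distance
at least $c_0/j$ from the hitting time of $\cA$.
\end{proof}

\begin{proof}[Proof of the assertion in Remark~\ref{rem:friedgut}]
Assume $K\ge1$ and $\eps\le1/2$. It suffices to achieve error $3\eps$. Put
$\Lambda=K/\eps$ and $\kappa=\Lambda(1-2\cdot\1_\cA)$, and let $\cA'$ be the
complement of a $(p,\kappa)$-minimizer. Comparison with $\cA^c$ gives
$\mu_p(\cA\triangle\cA')\le\eps$. If $\cA'$ is trivial, we are done.

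Proposition~\ref{prop:comp}(i) with $\mathcal U=2^V$ gives
$I_q(\cA')\le\Lambda$ for all $q<p$. Next, note that
$\ell_{1-p}(V\setminus X)=-\ell_p(X)/\lambda(p)$. So the down-set
$\{V\setminus X:X\in\cA'\}$ is a minimizer at density $1-p$, for a forcing
term bounded by $\Lambda/\lambda(p)$. The same proposition then gives
\[
I_q(\cA')\le\Lambda\,\lambda(q)/\lambda(p)\le2\Lambda
\qquad\text{for }p<q\le4p/3.
\]
Thus, if $\tau'$ is the hitting time of $\cA'$, the variable $\log\tau'$ has
density at most $2\Lambda$ within distance $1/4$ of $\log p$.

Put $s=\eps/(4\Lambda)$. Apply Theorem~\ref{thm:main}(ii) to $\tau'$ with
accuracy $\eps s$, and let $\cB$ be the family whose hitting time $\sigma$ we
obtain. Then
\[
\mu_p(\cA'\triangle\cB)
\le\Pr(|\log(\tau'/p)|\le s)+\Pr(|\log(\sigma/\tau')|\ge s)
\le4\Lambda s+\eps=2\eps.\qedhere
\]
\end{proof}

\end{document}
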